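# Substitutes and Complements in Totally Unimodular Programs Viewed as Network Flows and Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider totally unimodular programs with a linear, or separable piecewise-linear concave, objective, and vary the weights or the bounds on a set of substitutes or of complements. Murota–Shioura (2005) proved that in the linear case the optimal value is, up to sign, M$^\natural$-convex or L$^\natural$-convex. We prove that it is, up to sign, the minimum cost of a flow or of a potential in a single network, as a function of the boundary values. This conclusion is strictly stronger already for three variables. If infinite bounds are admitted, it characterizes the optimal value functions, apart from their obvious monotonicity in the bounds. We also treat sets containing both substitute and complement pairs. For 3-connected matrices the same conclusion holds after sign changes, and in general the optimal value is glued together from the two kinds of functions.

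**Keywords:** network flow, discrete convexity, total unimodularity, regular matroid, Ingleton inequality

## 1 Introduction

This paper determines which functions arise as optimal values when the parameters of substitutes or complements are varied. Gale–Politof [6] found that for network flows these functions are submodular or supermodular. Murota–Shioura [14] strengthened this to L$^\natural$-convexity and M$^\natural$-convexity, for all totally unimodular matrices. Our aim is to replace these two classes by the smallest ones for which the theorem holds, and to extend the theorem to sets in which substitutes and complements are mixed.

### 1.1 Substitutes and Complements in Totally Unimodular Programs

Let $N$ be a totally unimodular matrix with column set $A$. For $a\in A$, let $f_a:\mathbf R\to\mathbf R$ be concave and piecewise linear, with finitely many pieces. We study

$$F(w,c,d)=\sup\Big\{w^{\mathrm T}\xi+\sum_{a\in A}f_a(\xi(a))\ \Big|\ N\xi=\mathbf 0,\ d\le\xi\le c\Big\}.\tag{1.1}$$

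Linear programs are the case $f_a=0$. For $T\subseteq A$, the phrase "$F$ in $w_T$" means that the entries $w(a)$, $a\in T$, vary while all other data are fixed, and similarly for $c_T$ and $d_T$. Fixed bounds may be infinite. *We always assume that $F$ is finite for at least one value of the varying parameters.*

A *circuit* is a nonzero vector of minimal support in $\ker N$, scaled to have entries in $\{0,\pm1\}$. Distinct elements $a,b$ are *substitutes* if $\pi(a)\pi(b)\le0$ for all circuits $\pi$, and *complements* if $\pi(a)\pi(b)\ge0$ for all circuits $\pi$. Throughout, $P$ denotes a set of pairwise substitutes and $S$ a set of pairwise complements. In a directed graph these are the "parallel" and "series" arc sets of [6].

**Theorem 1.1** (Murota–Shioura [14, Theorems 1.6 and 1.7]). *Let $f_a=0$ for all $a$, and let all bounds be finite.*

(i) *$F$ is L$^\natural$-convex in $w_P$ and M$^\natural$-convex in $w_S$.*

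(ii) *$-F$ is M$^\natural$-convex in $c_P$ and in $d_P$, and L$^\natural$-convex in $c_S$ and in $d_S$.*

*For integer data the same holds on the integer lattice.*

Part (ii) for real parameters is also proved in [14] for arbitrary concave $f_a$. For related work on submodularity and substitutability in parametric programs, see [3, 7, 8, 17, 22].

Two standard examples of discrete convex functions come from a network with polyhedral convex arc costs. Its *flow function* is the minimum cost of a flow with prescribed supplies at the terminals, and is M$^\natural$-convex. Its *potential function* is the minimum cost of a potential with prescribed values at the terminals, and is L$^\natural$-convex. Precise definitions are in Section 2. Our main result is that no other functions occur.

**Theorem 1.2.** *Let $N$ be totally unimodular, and let $F$ be as in (1.1).*

(i) *$F$ is a potential function in $w_P$ and a flow function in $w_S$.*

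(ii) *$-F$ is a flow function in $c_P$ and a potential function in $c_S$.*

(iii) *Statement (ii) remains true if $d(a)$ varies instead of $c(a)$ for some or all of the elements $a$.*

*The arc costs can be chosen with integer breakpoints in (i) if the fixed weights and the slopes of all $f_a$ are integers. The same holds in (ii) and (iii) if the fixed finite bounds and the breakpoints of all $f_a$ are integers.*

This implies both the real and the integer versions of Theorem 1.1. The network depends on the fixed data, and we claim no bound on its size. Since $-F$ is nonincreasing in $c$, the next theorem shows that (i) and (ii) cannot be strengthened.

**Theorem 1.3.** *For suitable instances of (1.1), with infinite bounds allowed, the following hold.*

(i) *Every potential function occurs as $F$ in $w_P$, and every flow function occurs as $F$ in $w_S$.*

(ii) *Every nonincreasing flow function occurs as $-F$ in $c_P$, and every nonincreasing potential function occurs as $-F$ in $c_S$.*

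*In the statements about $P$, the matrix $N$ can be the incidence matrix of a directed graph.*

Theorem 1.2 gives inequalities that do not follow from discrete convexity. One is the inequality of Ingleton [10].

**Corollary 1.4.** *Let $\Psi:\mathbf R^T\to\mathbf R\cup\{+\infty\}$ be a potential function, for example $F$ in $w_P$ or $-F$ in $c_S$. Fix $p\in\mathbf R^T$ and $\lambda\in\mathbf R_+^T$, and put $\rho(X)=\Psi(p+\sum_{a\in X}\lambda(a)\chi_a)$, where $\chi_a$ is the $a$-th unit vector. For distinct $i,j,k,l\in T$,*

$$\rho(i)+\rho(j)+\rho(kl)+\rho(ijk)+\rho(ijl)\le\rho(ij)+\rho(ik)+\rho(jk)+\rho(il)+\rho(jl).\tag{1.2}$$

*Consequently, in three variables there are a polyhedral L$^\natural$-convex function that is not a potential function and a polyhedral M$^\natural$-convex function that is not a flow function.*

That networks generate only part of the discrete convex functions is known. See Ostrovsky–Paes Leme [15] and Husić–Loho–Smith–Végh [9] for gross substitutes, and Živný–Cohen–Jeavons [23] for submodular functions. Our proof of Corollary 1.4 adapts the method and the example of [23]. The new point is that the optimal value function always lies in the smaller classes.

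The closest structural results known to us are unweighted. Keijsper–Pendavingh–Schrijver [11] proved base orderability properties of sets such as $P$ and $S$. Seymour [20, 21] showed that the corresponding pairs and triples in highly connected binary matroids essentially come from graphs.

Our proof enlarges $N$ so that its matroid contains a complete graph, applies Seymour's decomposition theorem [19], and replaces the nongraphic parts by three-terminal networks. Replacing parts of a graph by equivalent networks is familiar from maximum flow algorithms [2]. The three-terminal construction is a polyhedral counterpart of the realization of hives by planar networks, due to Alekseev–Podkopaeva–Szenes [1].

### 1.2 Extension to Mixed Sets

Call $T\subseteq A$ *consistent* if any two of its elements are substitutes or complements, the choice depending on the pair. These are the pairwise inseparable sets of [11]; for networks, such pairs were studied by Granot–Veinott [8]. For example, the whole arc set of a series-parallel graph is consistent.

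A function is *composite* if it is obtained from flow and potential functions by finitely many of the following operations, each giving a proper function:

- changing the sign of a variable;
- adding two functions in disjoint sets of variables;
- *gluing* two functions along one scalar variable:

$$(g_1\odot g_2)(x,y)=\inf_{t\in\mathbf R}\{g_1(x,t)+g_2(y,-t)\}.\tag{1.3}$$

**Theorem 1.5.** *Let $N$ be totally unimodular, let $F$ be as in (1.1), and let $T$ be consistent.*

(i) *If the column matroid of $N$ is 3-connected, then multiplying the columns by suitable signs $\varepsilon(a)$ turns $T$ into a set of substitutes or a set of complements. Hence Theorem 1.2 applies to $T$ in the variables $\varepsilon(a)w(a)$, $\varepsilon(a)c(a)$ or $\varepsilon(a)d(a)$.*

(ii) *In general, $F$ is composite in $w_T$, and $-F$ is composite in $c_T$ and in $d_T$.*

*Conversely, every composite function occurs as $F$ in $w_T$ for some instance of (1.1) and some consistent set $T$.*

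Section 3 contains the proofs.

## 2 Definitions of Flow and Potential Functions

### 2.1 Polyhedral Convex Functions

We use standard facts on polyhedral convexity [18] and on matroids [16]. A function is *proper* if it is finite somewhere and never $-\infty$. A partial infimum of a polyhedral convex function is proper and polyhedral as soon as it is finite at one point. The conjugate and the convolution are

$$g^\bullet(p)=\sup_x\{p^{\mathrm T}x-g(x)\},\qquad (g\,\square\,h)(x)=\inf_y\{g(x-y)+h(y)\}.$$

A proper polyhedral convex function $g$ is *L$^\natural$-convex* if $g(p-p_0\mathbf 1)$ is submodular in $(p,p_0)$. It is *M$^\natural$-convex* if and only if $g^\bullet$ is L$^\natural$-convex. See [12, 13] for this equivalence and for the definitions on the integer lattice.

Let $h$ be a proper polyhedral convex function with bounded domain. A *cell* of $h$ is the set of minimizers of $h$ minus a linear function. The cells form a polytopal subdivision of $\operatorname{dom}h$, and $h$ is affine on each cell. Cells of dimension 0 and 1 are called *vertices* and *edges*. We keep track of two properties.

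**(I1)** Every vertex is an integer point.

**(I2)** On every edge, the slope along a primitive integer vector parallel to the edge is an integer.

For each linear function, the cell of a convolution is the Minkowski sum of the cells of its factors. Hence its vertices are sums of vertices, and each of its edges has the direction and the slope of an edge of some factor. In particular, convolution preserves each of (I1) and (I2).

A *cost* is a proper polyhedral convex function on $\mathbf R$, possibly with unbounded domain. For a cost, (I1) means that the breakpoints, including the finite endpoints of the domain, are integers, and (I2) means that the slopes are integers. Conjugation of costs interchanges (I1) and (I2).

### 2.2 Functions Defined by Networks

A *network* with terminal set $T$ is a directed graph $(W,E)$ with $T\subseteq W$, a root $0\in W\setminus T$, and a cost $\varphi_e$ on each arc. Loops and parallel arcs are allowed. For $\zeta\in\mathbf R^E$, let $\partial\zeta(v)$ be the outflow minus the inflow at $v$. The *flow function* and the *potential function* of the network are

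$$\Phi(x)=\inf\Big\{\sum_{e\in E}\varphi_e(\zeta(e))\ \Big|\ \partial\zeta=x\text{ on }T,\ \ \partial\zeta=0\text{ outside }T\cup\{0\}\Big\},$$

$$\Psi(p)=\inf\Big\{\sum_{e=(u,v)\in E}\varphi_e(t(u)-t(v))\ \Big|\ t\in\mathbf R^W,\ \ t=p\text{ on }T,\ \ t(0)=0\Big\}.$$

We use these names only for proper functions.

**Proposition 2.1** (see [12, Sections 2.2 and 9.6]).

(i) *The flow function with costs $\varphi_e$ and the potential function with costs $\varphi_e^\bullet$ are conjugate to each other.*

(ii) *Flow functions are M$^\natural$-convex and potential functions are L$^\natural$-convex. If the costs satisfy (I1), the same is true of their restrictions to $\mathbf Z^T$.*

**Proposition 2.2.** *The classes of flow functions, potential functions and composite functions are each closed under convolution with a cost in one variable, provided the result is proper. The class of composite functions is closed under conjugation.*

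*Proof.* To convolve in the variable $a$, put the given cost on a new arc. For a flow function this arc is $(a,0)$. For a potential function it is $(a',a)$, where a new vertex $a'$ replaces $a$ as a terminal. For a composite function, convolve the constituent that carries the variable. The last assertion follows from Proposition 2.1 (i) and the identity

$$(g_1\odot g_2)^\bullet(p,q)=\inf_s\{g_1^\bullet(p,s)+g_2^\bullet(q,s)\},$$

which is linear programming duality. $\square$

A cost $\theta(x(a))$ can be added to a flow function by means of a new terminal $a'$ and an arc $(a',a)$. Similarly, $\theta(\sum_a x(a))$ can be added by a new root $0'$ and an arc $(0,0')$. A constant can be added by a loop.

## 3 Proofs

For costs $\varphi_a$ $(a\in A)$ and $T\subseteq A$, define

$$g(x)=\inf\Big\{\sum_{a\in A}\varphi_a(\xi(a))\ \Big|\ N\xi=\mathbf 0,\ \xi_T=x\Big\}.\tag{3.1}$$

**Proposition 3.1.** *Suppose that $N$ is totally unimodular and $g$ is proper.*

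(i) *If $T$ is a set of substitutes, then $g$ is a flow function.*

(ii) *If $T$ is a set of complements, then $g$ is a potential function.*

(iii) *If $T$ is consistent, then $g$ is composite.*

*In (i) and (ii), the arc costs inherit each of (I1) and (I2) from the $\varphi_a$.*

Theorems 1.2 and 1.5 (ii) follow from this proposition. Let $\varphi_a(t)=-f_a(t)-w(a)t$ for $d(a)\le t\le c(a)$, and $\varphi_a(t)=+\infty$ otherwise, omitting the terms or bounds that contain a varying parameter. Our finiteness assumption makes $g$ proper. If $w_T$ varies, then $F=g^\bullet(w_T)$. If bounds vary, then $-F$ is obtained from $g$ by convolution in each variable with the indicator function of $[0,\infty)$ or of $(-\infty,0]$. Now apply Propositions 2.1 (i) and 2.2.

We prove Proposition 3.1 and Theorem 1.5 (i) in Sections 3.1–3.5, the converse statements in Section 3.6, and Corollary 1.4 in Section 3.7.

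### 3.1 Basic Properties of Unimodular Systems

A finite set $U=-U\subseteq\mathbf Z^m\setminus\{\mathbf 0\}$ is a *unimodular system* if, for every $X\subseteq U$, each integer point of $\operatorname{span}X$ is an integer combination of $X$ (cf. [5]). The nonzero columns of a totally unimodular matrix and their negatives form such a system. Conversely, all bases in $U$ generate the same lattice, so the coordinates of $U$ in one of them form a totally unimodular matrix. Choosing one vector from each pair $\pm u$ thus gives a simple regular matroid $M(U)$.

A *clique* is a set of the form $\emptyset$, $\{\pm u\}$ or $\{\pm u,\pm v,\pm(u-v)\}$, with $u,v$ linearly independent. A *separation* of $U$ is a pair $(V_1,V_2)$ of proper subspaces of $\operatorname{span}U$, each spanned by members of $U$, such that $U\subseteq V_1\cup V_2$. Its *order* is $\dim(V_1\cap V_2)$.

**Proposition 3.2** (Seymour [19]). *If $U$ has no separation of order at most 2, then $M(U)$ is graphic, cographic, or isomorphic to $R_{10}$.*

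Indeed, by [19] (see also [16, Chapter 13]), every other regular matroid has, for some $k\in\{0,1,2\}$, a partition $(X,Y)$ with $r(X)+r(Y)-r(X\cup Y)\le k$ and $|X|,|Y|\ge2^k$. In a simple binary matroid both parts then have rank at least $k+1$. Hence neither part is spanning, and their spans form a separation.

For any two subspaces $V_1,V_2$, write $U_i=U\cap V_i$ and $V_0=V_1\cap V_2$. For $X\subseteq U_1$ and $Y\subseteq U_2$ we have

$$\mathbf Z^m\cap\big(\operatorname{span}X+(V_0\cap\operatorname{span}Y)\big)=\mathbf ZX+(\mathbf Z^m\cap V_0\cap\operatorname{span}Y),\tag{3.2}$$

where $\mathbf ZX$ is the set of integer combinations of $X$. To see this, write a point $v$ of the left side as $x+y$ with $x\in\mathbf ZX$ and $y\in\mathbf ZY$. Then $y=v-x$ lies in $V_1$, and hence in $V_0$.

Let $D_i$ be the set of primitive integer vectors $z$ such that $\mathbf Rz=V_0\cap\operatorname{span}Y$ for some $Y\subseteq U_i$.

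**Proposition 3.3.** *Let $(V_1,V_2)$ be a separation of minimum order, and suppose that this order is at most 2. Then $D_2$ is a clique spanning $V_0$, and $U_1\cup D_2$ is a unimodular system.*

*Proof.* If the order is 0 or 1, both assertions follow at once from (3.2). Assume that $\dim V_0=2$.

*Claim 1: Each $D_i$ contains three pairwise nonparallel vectors.*

By symmetry let $i=1$. Use coordinates in a basis of $V_1$ chosen from $U_1$. The nonzero vectors of $V_0$ with minimal support span $V_0$, and each is parallel to a member of $D_1$. So $D_1$ contains independent vectors $z_1,z_2$.

Suppose that $D_1=\{\pm z_1,\pm z_2\}$. Adjoin $z_1,z_2$ to $U_1$ as new elements. If the resulting matroid had a circuit $Y\cup\{z_1,z_2\}$, then $V_0\cap\operatorname{span}Y$ would be a third line. Thus $z_1,z_2$ lie in different components, and

$$V_1=V'\oplus V'',\qquad z_1\in V',\quad z_2\in V'',\quad U_1\subseteq V'\cup V''.$$

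Since $V_2$ is proper, $\dim V_1\ge3$, and we may assume $\dim V'\ge2$. If $v'=v''+y$ with $v'\in V'$, $v''\in V''$ and $y\in V_2$, then $y\in V_0$, and so $v'\in\mathbf Rz_1$. Hence $(V',V''+V_2)$ is a separation of order 1, a contradiction.

*Claim 2: In a lattice basis of $\mathbf Z^m\cap V_0$, we have $|\det(z,z')|\le1$ for all $z\in D_1$ and $z'\in D_2$.*

Let $z,z'$ be nonparallel, defined by $X\subseteq U_1$ and $Y\subseteq U_2$. By (3.2), each integer point of $V_0$ is $x+kz'$ with $x\in\mathbf ZX$ and $k\in\mathbf Z$. Here $x\in V_0\cap\operatorname{span}X$, so $x$ is an integer multiple of $z$. Thus $z,z'$ form a lattice basis, which proves the claim.

Choose pairwise nonparallel $z_1,z_2,z_3\in D_1$, with signs such that $\sum_j\lambda_jz_j=\mathbf 0$ for some positive $\lambda_j$. The injective map $v\mapsto(\det(z_j,v))_{j=1,2,3}$ sends $\mathbf Z^m\cap V_0$ into $\mathbf Z^3\cap\lambda^\perp$. It sends $D_2$ into $\{0,\pm1\}^3$.

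A nonzero $\{0,\pm1\}$-vector orthogonal to $\lambda$ expresses a relation $\lambda_i=\lambda_j$ or $\lambda_i+\lambda_j=\lambda_k$. Unless all $\lambda_j$ are equal, there is at most one relation of each kind. By Claim 1 they are therefore equal, and the image of $D_2$ consists of the six vectors $\chi_i-\chi_j$. So $D_2$ is a clique, and any two nonparallel members generate $\mathbf Z^m\cap V_0$.

Consequently every subset of $D_2$ generates $\mathbf Z^m\cap V_0\cap\operatorname{span}Y$ for some $Y\subseteq U_2$. By (3.2), $U_1\cup D_2$ is unimodular. $\square$

### 3.2 Networks for Functions of Two Variables

**Proposition 3.4.** *Let $h$ be a proper polyhedral convex function on $\mathbf R^2$ with bounded domain. Suppose that every edge is parallel to $(1,0)$, $(0,1)$ or $(1,-1)$. Then $h$ is a flow function, with arc costs that inherit each of (I1) and (I2) from $h$.*

*Proof.* **Reduction to a rectangle.** Take a rectangle $B$ with integer corners containing $\operatorname{dom}h$ in its interior. In each variable, convolve $h$ with the cost $K|t|$ on $[-K,K]$, where $K$ is a large integer. The result $h'$ is finite on $B$ and equals $h$ on $\operatorname{dom}h$.

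The restriction of $h'$ to $B$ has edges only in the three given directions. Its vertices are integral under (I1), and its gradients on two-dimensional cells are integral under (I2). We recover $h$ from it by imposing bounds on $x_1$, $x_2$ and $x_1+x_2$, which are integral under (I1). By the operations in Section 2.2, we may therefore assume that $\operatorname{dom}h=B=[0,n_1]\times[0,n_2]$ and $h(\mathbf 0)=0$.

**Gradients.** At interior points of two-dimensional cells write $\nabla h=(\alpha,\beta)$ and $\gamma=\alpha-\beta$. Call an edge *diagonal* if it is parallel to $(1,-1)$. When we move rightwards or upwards across a vertical, horizontal or diagonal edge, the gradient increases by a positive multiple of $(1,0)$, $(0,1)$ or $(1,1)$, respectively. Hence

$$\begin{array}{l}\alpha\text{ and }\beta\text{ are nondecreasing in both coordinates,}\\ \gamma\text{ is nondecreasing in the first and nonincreasing in the second.}\end{array}\tag{3.3}$$

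For a diagonal edge $e$, let $(\alpha_e^+,\beta_e^+)$ and $(\alpha_e^-,\beta_e^-)$ be the gradients above and below it. Put

$$m_e=\alpha_e^+-\alpha_e^-=\beta_e^+-\beta_e^-,\qquad\gamma_e=\alpha_e^\pm-\beta_e^\pm.$$

The projections $I_e,J_e$ of $e$ to the two axes have a common length $\ell_e$.

Cut $[0,n_1]$ into open intervals $I$ at the first coordinates of all vertices. All vertical lines over $I$ cross the same diagonal edges $e_1,\dots,e_k$, listed from top to bottom. Let $\alpha_I^+$ and $\alpha_I^-$ be the values of $\alpha$ near the top and the bottom of these lines. Then

$$\alpha_I^+=\alpha_{e_1}^+,\qquad\alpha_{e_j}^-=\alpha_{e_{j+1}}^+,\qquad\alpha_{e_k}^-=\alpha_I^-,\qquad\gamma_{e_j}\le\gamma_{e_{j+1}},\tag{3.4}$$

and $\alpha_I^+=\alpha_I^-$ if $k=0$. In the same way, cut $[0,n_2]$ into intervals $J$, list the diagonal edges from right to left, and let $\beta_J^-$ be the value of $\beta$ near the left side.

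**The network.** The vertices are the terminals $1,2$, the root $0$, and two vertices $e^+,e^-$ for each diagonal edge $e$. Put $\gamma(e^\pm)=\gamma_e$ and $\gamma(2)=\gamma(0)=0$. There are three kinds of arcs.

- Each diagonal edge $e$ gives an arc $(e^+,e^-)$ with cost $m_e\max(\zeta-\ell_e,0)$.
- Each interval $I$ gives *links* $(1,e_1^+),(e_1^-,e_2^+),\dots,(e_k^-,0)$, or the single link $(1,0)$ if $k=0$. The flow on each link is restricted to $[0,|I|]$. The cost per unit is $\alpha_I^-$ on the last link and zero on the others.
- Each interval $J$ gives links leading from $2$ to $0$ in the same way, with flow in $[0,|J|]$. The cost per unit of a link $(u,v)$ is $\gamma(u)-\gamma(v)$, with $\beta_J^-$ added on the last link.

Thus each interval determines a path from a terminal to the root. For $x\in B$, send $|I\cap[0,x_1]|$ along the path of each $I$, and $|J\cap[0,x_2]|$ along the path of each $J$. This flow $\zeta$ is feasible for $x$, whereas no flow is feasible for a point outside $B$.

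The arc $(e^+,e^-)$ carries

$$\zeta_e=|I_e\cap[0,x_1]|+|J_e\cap[0,x_2]|.$$

Therefore $\max(\zeta_e-\ell_e,0)$ is the horizontal length of $\{y\in e\mid y\le x\}$. Integrating the jumps of $\alpha$ along vertical lines shows that these arcs together cost $h(x)-h(x_1,0)-h(0,x_2)$. The $\gamma$-terms cancel along each path, so the links cost $h(x_1,0)+h(0,x_2)$. The total cost of $\zeta$ is thus $h(x)$.

**Optimality.** It suffices to prove that $\zeta$ is optimal when $x$ is interior to a two-dimensional cell, since polyhedral convex functions are continuous on their domains. Let $(p,q)=\nabla h(x)$, and put

$$t(0)=0,\quad t(1)=p,\quad t(2)=q,\quad t(e^\pm)=\min\{\alpha_e^\pm,\max(p,q+\gamma_e)\}.$$

We show that, on every arc $(u,v)$, the difference $t(u)-t(v)$ is a subgradient of the cost at the flow $\zeta$. This proves optimality.

*The arc $(e^+,e^-)$.* The difference lies in $[0,m_e]$. If $\zeta_e>\ell_e$, some relative interior point of $e$ is smaller than $x$ in both coordinates. Then $\alpha_e^+\le p$ by (3.3), and the difference is $m_e$. If $\zeta_e<\ell_e$, some such point is larger than $x$ in both coordinates. Then $\alpha_e^-\ge p$ and $\alpha_e^-=\beta_e^-+\gamma_e\ge q+\gamma_e$, and the difference is zero.

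*Links of $I$ carrying less than $|I|$.* We need each difference to be at most the unit cost. The interval $I$ contains a point $s>x_1$, so $\alpha_I^+\ge p$. By (3.4),

$$p\le t(e_1^+),\qquad t(e_j^-)\le t(e_{j+1}^+),\qquad t(e_k^-)\le\alpha_I^-.$$

If $k=0$, we have $p\le\alpha_I^-$ instead. These are the required inequalities.

*Links of $I$ carrying positive flow.* We need each difference to be at least the unit cost. Choose $s\in I$ with $s<x_1$ such that $(s,x_2)$ lies on no diagonal edge. Then $\alpha_I^-\le p$. Let $(s,r)$ lie on $e=e_j$. By (3.3), $\alpha_e^+\le p$ if $r<x_2$, and $\gamma_e\le p-q$ if $r>x_2$. In both cases $t(e^\pm)=\min(\alpha_e^\pm,p)$. Hence

$$p\ge t(e_1^+),\qquad t(e_j^-)=t(e_{j+1}^+),\qquad t(e_k^-)=\alpha_I^-,$$

as required. If $k=0$, the requirement is just $p\ge\alpha_I^-$.

*Links of $J$.* Subtracting $\gamma$ from $t$ accounts for the $\gamma$-terms in the costs, and

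$$t(e^\pm)-\gamma_e=\min\{\beta_e^\pm,\max(q,p-\gamma_e)\}.$$

So the preceding two arguments apply with the coordinates interchanged.

Finally, the breakpoints of the costs are $0$, $|I|$, $|J|$ and $\ell_e$. Their slopes are integer combinations of components of gradients of $h$. This gives the assertion on (I1) and (I2). $\square$

### 3.3 Proof for Substitutes

A *block* over a unimodular system $U$ is a proper polyhedral convex function $h$ on $\mathbf R^m$ with bounded domain, together with a clique $\Delta\subseteq U$, such that $\operatorname{dom}h\subseteq\operatorname{span}\Delta$ and every edge of $h$ is parallel to a member of $\Delta$.

**Proposition 3.5.** *Suppose that $U$ contains linearly independent vectors $k_1,\dots,k_n$, where $n\ge4$, and all differences $k_a-k_b$ with $a\ne b$. Let $h_1,\dots,h_s$ be blocks over $U$. If*

$$x\longmapsto(h_1\,\square\cdots\square\,h_s)\Big(\sum_{a=1}^nx(a)k_a\Big)\tag{3.5}$$

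*is finite somewhere, then it is a flow function. The arc costs inherit each of (I1) and (I2) from the blocks.*

*Proof.* We use induction on $\dim\operatorname{span}U$.

*Case 1: $U$ has a separation of order at most 2.* Take one of minimum order, say $(V_1,V_2)$. If $k_a\notin V_1$ and $k_b\notin V_2$, then $k_a-k_b$ lies in neither subspace, which is impossible. So we may assume that $V_1$ contains all $k_a$. For the same reason, every clique in $U$ lies in $V_1$ or in $V_2$.

Let $H$ be the convolution of the blocks whose cliques are not in $V_1$. If there are none, let $H$ be the indicator function of $\{\mathbf 0\}$. Let $h$ equal $H$ on $V_0$ and $+\infty$ elsewhere. Replacing these blocks by $h$ does not change (3.5), because the vectors $k_a$ and the domains of the other blocks lie in $V_1$. In particular, $h$ is proper.

For a cell $C_0$ of $h$, let $C$ be the cell of $H$ whose relative interior contains a relative interior point of $C_0$. Then

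$$\operatorname{aff}C_0=V_0\cap\operatorname{aff}C,\qquad\operatorname{aff}C=y_0+\operatorname{span}Y,$$

where $y_0$ is a vertex of $C$ and $Y\subseteq U_2$ consists of the edge directions of $C$.

If $C_0$ is an edge, it is therefore parallel to some $z\in D_2$. Since $z\in\mathbf ZY$, the slope along $z$ is an integer under (I2).

If $C_0$ is a vertex and (I1) holds, then $y_0$ is an integer point of $V_1+\operatorname{span}Y$. So $y_0=x+y$ with $x\in\mathbf ZU_1$ and $y\in\mathbf ZY$. The integer point $x$ lies in $V_1\cap\operatorname{aff}C=C_0$.

By Proposition 3.3, $h$ and the remaining blocks are blocks over the unimodular system $U_1\cup D_2$. This system spans the smaller space $V_1$, and induction applies.

*Case 2: There is no such separation.* The matroid $M(U)$ has a restriction isomorphic to $M(K_5)$. So it is not cographic, and it is not $R_{10}$, which has no three-element circuit. By Proposition 3.2 it is the matroid of a graph, with vertex set $W$, say.

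Write $U$ in coordinates with respect to a spanning forest. The resulting totally unimodular matrix has the same support as the corresponding network matrix. By Camion's theorem, two totally unimodular matrices with the same support differ only by signs of rows and columns (see [16, Chapter 10]). Hence we may identify $\operatorname{span}U$ linearly with a subspace of $\mathbf R^W$, so that each member of $U$ has the form $\chi_u-\chi_v$.

Since $k_a-k_b\in U$, any two of the $k_a$ share their positive vertex or their negative vertex. Pairwise intersecting edges of a bipartite graph form a star. So, after negating the identification if necessary, $k_a=\chi_{v_a}-\chi_{v_0}$ for distinct vertices $v_0,\dots,v_n$. Then (3.5) equals

$$\min\Big\{\sum_ih_i(b_i)\ \Big|\ \sum_ib_i=\sum_ax(a)(\chi_{v_a}-\chi_{v_0})\Big\}.\tag{3.6}$$

A block with an empty clique contributes a constant, and a block with clique $\{\pm(\chi_u-\chi_v)\}$ is the cost of an arc $(u,v)$. Any other clique is a triangle on three vertices $u_0,u_1,u_2$. Its block satisfies the hypothesis of Proposition 3.4 in the lattice basis $\chi_{u_1}-\chi_{u_0}$, $\chi_{u_2}-\chi_{u_0}$. Attach the network given by that proposition, with terminals $u_1,u_2$, root $u_0$, and new internal vertices.

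The resulting network, with terminals $v_1,\dots,v_n$ and root $v_0$, has flow function (3.6). $\square$

*Proof of Proposition 3.1* (i). Write $T=P$. We may assume $|P|\ge4$. Otherwise add zero columns to $N$ and to $P$, with their variables fixed at zero, and at the end regard the extra terminals as ordinary vertices.

Put $\chi_0=\mathbf 0$ and

$$R=\{\chi_a-\chi_b\mid a,b\in P\cup\{0\},\ a\ne b\}\subseteq\mathbf Z^P.$$

This is the unimodular system of a complete graph. A circuit $\pi$ has at most one entry $+1$ and at most one entry $-1$ on $P$, so

$$\pi_P\in R\cup\{\mathbf 0\}.\tag{3.7}$$

Let $N_a$ be the column of $a$. Put $u_a=(N_a,\chi_a)$ for $a\in P$ and $u_a=(N_a,\mathbf 0)$ otherwise, so that $\sum_a\xi(a)u_a=(N\xi,\xi_P)$. Let $U$ consist of the nonzero vectors $\pm u_a$ and the vectors $(\mathbf 0,r)$ with $r\in R$.

*Claim: $U$ is a unimodular system.*

Let $A'\subseteq A$ and $R'\subseteq R$. Let $(y,x)$ be an integer point in the span of $\{u_a\mid a\in A'\}$ and $\{\mathbf 0\}\times R'$. By total unimodularity, $y$ is an integer combination of the columns in $A'$. Subtracting the same combination of the $u_a$, we may assume $y=\mathbf 0$.

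Then $x$ lies in the span of $R'$ and of the vectors $\pi_P$ for circuits $\pi$ supported in $A'$. By (3.7) and the unimodularity of $R$, it is an integer combination of these vectors. Since $(\mathbf 0,\pi_P)=\sum_{a\in A'}\pi(a)u_a$, the claim follows.

Let $g_K$ be defined by (3.1) with the additional constraints $|\xi(a)|\le K$, where $K$ is a large integer. The functions

$$h_a(b)=\inf\{\varphi_a(t)\mid b=tu_a,\ |t|\le K\}$$

are blocks over $U$, and $g_K(x)$ is the value of their convolution at $(\mathbf 0,x)$. By Proposition 3.5 with $k_a=(\mathbf 0,\chi_a)$, the function $g_K$ is a flow function.

It remains to remove the bound $K$. Let $\varphi(\xi)=\sum_a\varphi_a(\xi(a))$ on $\ker N$, and $\varphi=+\infty$ elsewhere. The epigraph of $\varphi$ is the sum of a polytope and the epigraph of the recession function $\varphi_\infty$. For large $K$, therefore, $\varphi$ is the convolution of $\varphi_\infty$ with the restriction of $\varphi$ to $[-K,K]^A$.

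Each vector of $\ker N$ has a conformal decomposition, that is, an expression as a nonnegative combination of circuits whose signs agree with its own. The sublinear function $\varphi_\infty$ is additive on such a decomposition, since it is separable on $\ker N$. It follows that

$$g(x)=\inf_{\lambda\ge0}\Big\{g_K\Big(x-\sum_\pi\lambda_\pi\pi_P\Big)+\sum_\pi\lambda_\pi\varphi_\infty(\pi)\Big\},$$

where $\pi$ ranges over the circuits with $\varphi_\infty(\pi)<\infty$. For each of them, use (3.7) to write $\pi_P=\chi_a-\chi_b$ with $a,b\in P\cup\{0\}$. Add to the network of $g_K$ an arc $(a,b)$ with flow in $[0,\infty)$ and unit cost $\varphi_\infty(\pi)$. The new network has flow function $g$. Every step preserves each of (I1) and (I2). $\square$

### 3.4 Proof for Complements

We prove Proposition 3.1 (ii). Write $T=S$ and $L=\ker N$. The space $L^\perp$ is also the kernel of a totally unimodular matrix. We call its circuits *cocircuits*.

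If a cocircuit $\eta$ is nonzero at two elements $a,b$, then some circuit $\pi$ has support meeting that of $\eta$ exactly in $\{a,b\}$. Orthogonality gives

$$\eta(a)\eta(b)=-\pi(a)\pi(b).\tag{3.8}$$

Thus $S$ is a set of substitutes for $L^\perp$. By linear programming duality,

$$g^\bullet(p)=\inf_y\Big\{\widetilde g(y)+\sum_{a\in S}\varphi_a^\bullet(p(a)-y(a))\Big\},$$

where

$$\widetilde g(y)=\inf\Big\{\sum_{a\notin S}\varphi_a^\bullet(-\eta(a))\ \Big|\ \eta\in L^\perp,\ \eta_S=y\Big\}.$$

Since $g^\bullet$ is proper, so is $\widetilde g$. By part (i), $\widetilde g$ is a flow function, and by Proposition 2.2 so is $g^\bullet$. Hence $g=g^{\bullet\bullet}$ is a potential function. The properties (I1) and (I2) have been interchanged twice, so each is preserved. $\square$

### 3.5 Proof for Mixed Sets

Let $M$ be the column matroid of $N$, with rank function $r$.

**Proposition 3.6.** *If $M$ is connected and $T$ is consistent, then one of the following holds.*

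(a) *After negating some columns, $T$ is a set of substitutes or a set of complements.*

(b) *There is a partition $(X,Y)$ of $A$ with $|X\cap T|\ge2$, $|Y\cap T|\ge2$ and $r(X)+r(Y)=r(A)+1$.*

*Proof.* Any two elements $a,b\in T$ lie in a circuit $\pi$, and $\sigma(a,b)=\pi(a)\pi(b)$ does not depend on its choice. Give a triple $\{a,b,c\}\subseteq T$ the sign $\sigma(a,b)\sigma(b,c)\sigma(c,a)$. A triple contained in a circuit is positive. By (3.8), a triple contained in a cocircuit is negative. Both statements also hold for circuits and cocircuits of minors, since these are contained in circuits and cocircuits of $M$.

Suppose that all triples have the same sign $s$. Fix $a_0\in T$, and put $\varepsilon(a_0)=1$ and $\varepsilon(a)=s\,\sigma(a_0,a)$ for the other elements of $T$. Then $\varepsilon(a)\varepsilon(b)\sigma(a,b)=s$ for all pairs, and (a) holds.

Otherwise some four-element set contains triples of both signs. The product of the signs of its four triples is positive. So we can name its elements $a,a',b,b'$ in such a way that

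$$\{a,a',b\},\ \{a,a',b'\}\text{ are negative},\qquad\{a,b,b'\},\ \{a',b,b'\}\text{ are positive}.$$

Suppose that (b) fails. Then $r(X)+r(Y)-r(A)\ge2$ for all partitions with $a,a'\in X$ and $b,b'\in Y$. Tutte's linking theorem [16, Section 8.5] says that the minimum of this quantity is retained by some minor on $\{a,a',b,b'\}$. In that minor, $\{a,a'\}$ and $\{b,b'\}$ are bases. Since negative triples are not circuits, each of $b,b'$ is parallel to $a$ or to $a'$. We may assume that the circuits of the minor are $\{a,b\}$ and $\{a',b'\}$.

Choose a basis of $M$ that contains $a,a'$ and displays this minor. Its fundamental graph joins each nonbasic element to the basic elements of its fundamental circuit. This bipartite graph is connected, and on our four elements its only edges are $ab$ and $a'b'$. Add to them the vertices of a shortest path from $\{a,b\}$ to $\{a',b'\}$. The induced subgraph is the fundamental graph of a connected minor $M'$.

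In this subgraph only one other vertex is adjacent to $\{a,b\}$, and it is adjacent to only one of $a,b$. So one of $a,b$ has the other as its only neighbor, and $\{a,b\}$ is a circuit or a cocircuit of $M'$.

Recall that a circuit and a cocircuit never meet in exactly one element. If $\{a,b\}$ is a circuit, a cocircuit of $M'$ through $a$ and $b'$ contains the positive triple $\{a,b,b'\}$. If $\{a,b\}$ is a cocircuit, a circuit of $M'$ through $a$ and $a'$ contains the negative triple $\{a,a',b\}$. Both are impossible. $\square$

If $M$ is 3-connected, then (b) is excluded. Negating column $a$ replaces $w(a)$ by $-w(a)$, the function $f_a(t)$ by $f_a(-t)$, and $(d(a),c(a))$ by $(-c(a),-d(a))$. Together with Theorem 1.2, this proves Theorem 1.5 (i).

*Proof of Proposition 3.1* (iii). We use induction on $|T|$. The function $g$ is a sum, in disjoint variables, over the components of $M$, so we may assume that $M$ is connected. In case (a) of Proposition 3.6 we apply part (i) or (ii).

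In case (b), the spans of the columns in $X$ and in $Y$ meet in a line. Let $z$ be a primitive integer vector on it, and put $N_1=[N_X\ z]$ and $N_2=[N_Y\ z]$. By (3.2), the columns of each $N_i$ give a unimodular system. So $\ker N_i$ is the kernel of a totally unimodular matrix.

We have $N\xi=\mathbf 0$ if and only if $N_X\xi_X+tz=\mathbf 0$ and $N_Y\xi_Y-tz=\mathbf 0$ for some $t$. Hence $g=g_1\odot g_2$, where $g_i$ is defined by (3.1) for $N_i$, with zero cost on $z$ and with

$$T_1=(T\cap X)\cup\{z\},\qquad T_2=(T\cap Y)\cup\{z\}.$$

Both $g_i$ are proper, and $|T_i|<|T|$. By symmetry it remains to show that $T_1$ is consistent.

Fix $b\in T\cap Y$. A circuit of $N$ through $b$ and an element of $X$ yields a vector $\eta\in\mathbf R^Y$ with independent support such that $N_Y\eta=z$ and $\eta(b)\ne0$. For every circuit $\pi$ of $N_1$, the vector $(\pi_X,\pi(z)\eta)$ has minimal support in $\ker N$. Its entry at $b$ is $\pi(z)\eta(b)$. So the consistency of $(T\cap X)\cup\{b\}$ implies that of $T_1$. $\square$

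### 3.6 Proof of the Converse Statements

We first realize each flow or potential function as a function $g$ of the form (3.1).

For a flow function, add to its network an arc $(0,a)$ of zero cost for each terminal $a$, and let $N$ be the incidence matrix. The new arcs have a common tail, so they are substitutes. On these arcs, $g$ is the given function.

For a potential function, add arcs $(a,0)$ of zero cost instead. The space of potential differences $(t(u)-t(v))_{(u,v)}$ is the kernel of a totally unimodular matrix, and its circuits are the signed minimal cuts. The new arcs have a common head, so they are complements. Again $g$ is the given function.

Every cost is of the form $-f_a$ restricted to an interval. Take all fixed weights to be zero. Then $F=g^\bullet$ in $w_T$, and $-F=\inf\{g(x)\mid x\le c_T\}$ in $c_T$. The last function equals $g$ when $g$ is nonincreasing. With Proposition 2.1 (i), this proves Theorem 1.3.

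For the converse in Theorem 1.5, it suffices by Proposition 2.2 to realize every composite function as $g$ with $T$ consistent. Sign changes and sums correspond to negated columns and block-diagonal matrices. Gluing along the coordinates $z_1,z_2$ corresponds to the space

$$L=\{(\xi^1,\xi^2)\in\ker N_1\times\ker N_2\mid\xi^1(z_1)+\xi^2(z_2)=0\}.$$

By conformal decomposition, each vector of minimal support in $L$ is a multiple either of a circuit of one $N_i$ avoiding $z_i$, or of a pair of circuits $(\pi^1,\pi^2)$ with $\pi^1(z_1)=-\pi^2(z_2)=1$. So the remaining variables form a consistent set. Moreover, these circuits and pairs are $\{0,\pm1\}$-vectors. By Tutte's characterization of regular spaces, $L$ is therefore the kernel of a totally unimodular matrix. $\square$

### 3.7 Proof of the Ingleton Inequality

We use a five-ary operation of the kind introduced in [23]. Define a map $\mu$ on the subsets of $\{1,\dots,5\}$ that fixes the empty set and the whole set, and otherwise acts as follows.

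| Size | Image under $\mu$ |
|---|---|
| 1 | $1,2,3\mapsto4$; $\ 4,5\mapsto5$ |
| 2 | $23\mapsto34$; $\ 45\mapsto35$; all others $\mapsto45$ |
| 3 | $124\mapsto145$; $\ 135\mapsto245$; all others $\mapsto345$ |
| 4 | sets containing $135$ $\mapsto2345$; all others $\mapsto1345$ |

This map preserves cardinality and inclusion. Extend it to $\mathbf R^5$ by applying it to every level set $\{r\mid y_r\ge\theta\}$. The extension is monotone, commutes with adding constants, and permutes the entries of each vector. As in [4], for $y,y'\in\mathbf R^5$ and $\theta\in\mathbf R$ we get

$$\sum_r\big(\mu(y)_r-\mu(y')_r-\theta\big)^+\le\sum_r\big(\mu(y\vee(y'+\theta\mathbf 1))-\mu(y'+\theta\mathbf 1)\big)_r=\sum_r(y_r-y'_r-\theta)^+.$$

The vectors $\mu(y)-\mu(y')$ and $y-y'$ also have equal sums, so the first is majorized by the second. Hence every cost $\varphi$ satisfies

$$\sum_r\varphi(\mu(y)_r-\mu(y')_r)\le\sum_r\varphi(y_r-y'_r).\tag{3.9}$$

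We may assume that the right side of (1.2) is finite. Take optimal potentials $t^1,\dots,t^5$ for the sets $ij,ik,jk,il,jl$, in this order, and apply $\mu$ to $(t^1(v),\dots,t^5(v))$ at every vertex $v$.

At the terminals $i,j,k,l$, the sets of raised coordinates change from $124,135,23,45$ to $145,245,34,35$. The values at the root and at the other terminals do not change. So the new potentials are feasible for the sets $i,j,kl,ijk,ijl$. Summing (3.9) over the arcs gives (1.2).

For the last assertion of Corollary 1.4 we use the example of [23]. On the subsets of $\{i,j,k,l\}$, put $\rho(\emptyset)=\rho(ijkl)=0$, $\rho(kl)=2$, and $\rho(X)=1$ otherwise. This function is submodular, but the two sides of (1.2) are 6 and 5.

Its Lovász extension $\widehat\rho$ is submodular, polyhedral convex and invariant under adding multiples of $\mathbf 1$. Hence $\Psi(p_i,p_j,p_k)=\widehat\rho(p_i,p_j,p_k,0)$ is L$^\natural$-convex. If $\Psi$ were a potential function, we could make its root a terminal $l$ and add a new isolated root. This would represent $\widehat\rho$ as a potential function, contrary to (1.2). By Proposition 2.1 (i), the M$^\natural$-convex function $\Psi^\bullet$ is not a flow function. $\square$
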